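# Nearest Neighbors without Symmetry, with Applications to Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor ($k$-NN) rule is often run with a Bregman divergence in place of a metric. Its consistency theory has two gaps: (i) the known characterization of universal consistency covers only metrics; (ii) even for metrics, almost sure consistency in the presence of ties is known only in special spaces. We close both gaps by proving a dichotomy for continuous dissimilarities, with no symmetry or triangle inequality. If a combinatorial condition holds, then $k$-NN with random tie-breaking is strongly universally consistent. If it fails, there are noiseless problems on which even the best choice of $k$ has error arbitrarily close to $1/2$. Every Bregman divergence with a real-analytic generator is of the first kind, and so is the Kullback–Leibler divergence on the closed simplex. Infinitely differentiable generators can be of the second kind, already in the plane. For separable generators we give an exact one-dimensional criterion.

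## 1. Introduction

Stone [1] proved that the Euclidean $k$-NN rule is universally consistent: its risk tends to the Bayes risk under every distribution whenever $k\to\infty$ and $k/n\to0$. Devroye, Györfi, Krzyżak and Lugosi [2] strengthened this to almost sure convergence. For histograms, spectra and covariance matrices, however, neighbors are often ranked by a Bregman divergence [3]. There are search structures for such divergences [4] and methods for learning them from data [5].

To our knowledge, it has not been decided whether Stone's theorem holds for Bregman divergences. For complete separable metric spaces, a line of work [6, 7, 8, 9] completed by Pestov [10] shows that universal consistency is equivalent to sigma-finite dimension in the sense of Nagata. In these spaces Kumari and Pestov [11] proved almost sure consistency in the absence of ties. They also handled ties for ultrametrics, which left the general case open. Hatko [12] extended Stone's argument to certain families of distances and discussed its limitations for quasinorms. None of these results covers general Bregman divergences. Indeed, we show that Stone's geometric lemma is false for the Kullback–Leibler (KL) divergence.

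We characterize universal consistency for general dissimilarities and then decide the question for Bregman divergences.

First, we prove a dichotomy between strong universal consistency and failure for all $k$ at once. To our knowledge, both halves are new for metrics too: the positive half allows ties, and the negative half defeats every way of selecting $k$ from the sample. Second, we show that every real-analytic generator gives a consistent rule, even where its Hessian degenerates. Finally, we classify separable $C^2$ generators and construct $C^\infty$ counterexamples. In one of them, exchanging the two arguments of the divergence turns a consistent rule into an inconsistent one.

**Organization.** Section 2 defines the rule and the combinatorial condition. Section 3 proves the main theorems. Section 4 treats examples, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\delta_y$ for the unit mass at $y$. The space $\mathcal X$ is Polish, that is, separable and completely metrizable. A pair $(X,Y)\in\mathcal X\times\{0,1\}$ has marginal $X\sim\mu$, regression function $\eta(x)=\mathbf P(Y=1\mid X=x)$ and Bayes risk $R^*$. The sample $(X_i,Y_i)_{i\le n}$ consists of independent copies of $(X,Y)$.

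## 2. Stars and tame dissimilarities

A *dissimilarity* is a continuous function $D:\mathcal X\times\mathcal X\to[0,\infty)$ such that $D(x,x)=0$ and
$$D(x,y_m)\to0\quad\Longrightarrow\quad y_m\to x.\tag{1}$$
The first argument is always the query.

Given a query $x$, the $k$-NN rule draws fresh independent uniform tags $\xi_i\in[0,1]$ and sorts the sample lexicographically by $(D(x,X_i),\xi_i)$. It predicts $1$ if and only if the average $\eta_n(x)$ of the first $k$ labels exceeds $1/2$. Let $R_{n,k}$ be its error probability given the sample. The rule is *strongly universally consistent* if $R_{n,k_n}\to R^*$ almost surely, for every distribution and every sequence with $k_n\to\infty$ and $k_n/n\to0$.

A *star* with *leaves* $x_1,\dots,x_N$ and *hub* $y$ is a configuration with
$$D(x_i,y)<D(x_i,x_j)\qquad\text{for all }i\ne j.\tag{2}$$
The *star number* $\beta(A)$ is the supremum of $N$ over stars with leaves in $A$ and hub anywhere in $\mathcal X$.

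- We call $D$ **tame** if $\mathcal X$ is a countable union of sets with finite star number.
- We call a nonempty set $W$ **wild** if $\beta(V\cap W)=\infty$ for every open set $V$ that meets $W$.

**Remark 1.** Deleting leaves from a star gives a star, so $\beta(A\cup A')\le\beta(A)+\beta(A')$. Since (2) is an open condition, $\beta(\overline A)=\beta(A)$. If $N\ge2$, the hub is not a leaf. Tameness is the analogue of the dimension condition in [7, 10].

Let $\Omega\subseteq\mathbb R^d$ be open and convex. A *generator* is a strictly convex $C^1$ function $\phi$ on $\Omega$. Its Bregman divergence is
$$B(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
The query can occupy either argument, so we set $D^L(x,y)=B(x,y)$ and $D^R(x,y)=B(y,x)$. We use the three-point identity [15],
$$B(a,c)=B(a,b)+B(b,c)+\langle\nabla\phi(b)-\nabla\phi(c),a-b\rangle .\tag{3}$$
If $b$ lies on the segment $[a,c]$, the inner product is nonnegative. Both $D^L$ and $D^R$ therefore satisfy
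$$D(a,c)\ge D(a,b)+D(b,c)\qquad\text{for }b\in[a,c].\tag{4}$$

**Remark 2.** By (4), $D(x,\cdot)$ increases along rays from $x$. It has a positive minimum on each small sphere around $x$, so (1) holds. If $d=1$, then (4) allows at most one leaf on each side of the hub. Thus every one-dimensional Bregman divergence is tame.

**Table 1.** Is $k$-NN strongly universally consistent?

| Generator | $D^L$ | $D^R$ |
|---|---|---|
| Arbitrary, $d=1$ | yes | yes |
| Real-analytic, such as Itakura–Saito or LogDet | yes | yes |
| Negative entropy on the closed simplex | yes | yes |
| The radial $C^\infty$ generator of Proposition 4 | yes | no |
| The separable $C^\infty$ generator of Proposition 5 | no | no |

## 3. Main Results

We begin with the dichotomy.

**Theorem 3.1.** *For every dissimilarity $D$, exactly one of the following holds.*

*(i) $D$ is tame and has no wild set, and $k$-NN is strongly universally consistent.*

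*(ii) $D$ has a wild set and is not tame, and for every $\varepsilon>0$ there is a distribution with $R^*=0$ and*
$$\liminf_{n\to\infty}\ \mathbf E\Big[\min_{1\le k\le n}R_{n,k}\Big]\ge\frac12-\varepsilon .$$

The constant $1/2$ is optimal, because the risk for $k=n$ is asymptotically at most $1/2$.

The positive half rests on a weak-type inequality. We prove that half for every Borel function $D:\mathcal X^2\to[0,\infty]$ with $D(x,x)=0$, since Section 4 needs this generality.

Fix $p\in(0,1]$ and let
$$r(x)=\inf\{r\in[0,\infty]:\ \mu\{y:D(x,y)\le r\}\ge p\}.$$
Choose $\theta(x)\in[0,1]$ so that
$$w(x,y)=\mathbf 1\{D(x,y)<r(x)\}+\theta(x)\,\mathbf 1\{D(x,y)=r(x)\}$$
satisfies $\int w(x,y)\,d\mu(y)=p$. By Fubini's theorem these functions can be taken Borel. For a finite measure $\nu$, put $T\nu(x)=p^{-1}\int w(x,y)\,d\nu(y)$.

**Lemma 3.2.** *Let $A$ be Borel with $\beta=\beta(A)<\infty$. Then, for every $\alpha>0$,*
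$$\mu\{x\in A:T\nu(x)>\alpha\}\le 2\beta\,\nu(\mathcal X)/\alpha .$$

For metrics, such inequalities are classically proved by selecting balls in order of radius; see [8, 14]. That argument uses symmetry. We select by degree instead, as in the usual greedy construction of dominating sets in tournaments.

*Proof.* Let $E$ be the set on the left. The function $w(x,\cdot)$ is a convex combination of the indicators of $\{D(x,\cdot)<r(x)\}$ and $\{D(x,\cdot)\le r(x)\}$. For $x\in E$, at least one of these two sets satisfies $\nu(S)>\alpha\mu(S)$. Let $S_x$ be the first that does.

Draw $Z_1,\dots,Z_m$ independently from $\mu$. Call an index $i$ *good* if $Z_i\in E$ and
$$1+2\,\#\{j\ne i:Z_j\in S_{Z_i}\}\le 2m\,\nu(S_{Z_i})/\alpha .$$
The law of large numbers and Fatou's lemma give $\liminf_m\mathbf P(1\text{ is good})\ge\mu(E)$.

Form a digraph on the good indices, with an arc $i\to j$ if $i\ne j$ and $Z_j\in S_{Z_i}$. Every nonempty finite digraph has a vertex whose in-degree is at most its out-degree. Select such a vertex, delete it together with its in- and out-neighbors, and repeat until nothing remains. Selecting $i$ deletes at most $2m\,\nu(S_{Z_i})/\alpha$ vertices. The set $J$ of selected vertices spans no arc.

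Suppose that a point $y$ lies in $S_{Z_i}$ for all $i$ in some $J'\subseteq J$. For distinct $i,j\in J'$ we have $Z_j\notin S_{Z_i}$, so $D(Z_i,y)<D(Z_i,Z_j)$. This is a star, and hence $|J'|\le\beta$. Therefore
$$\#\{\text{good indices}\}\le\frac{2m}{\alpha}\sum_{i\in J}\nu(S_{Z_i})\le\frac{2m\beta\,\nu(\mathcal X)}{\alpha}.$$
Take expectations, divide by $m$, and let $m\to\infty$. ∎

**Proposition 1.** *Let $D$ be as above and satisfy (1). Suppose that $\mathcal X$ is a countable union of Borel sets with finite star number. Suppose also that, for $\mu$-almost every $x$,*
$$\mu\{y:D(x,y)<t\}>0\quad\text{for all }t>0.\tag{5}$$
*If $k_n\to\infty$ and $k_n/n\to0$, then $R_{n,k_n}\to R^*$ almost surely.*

*Proof.* As in [2], we pass to deterministic radii and use bounded differences. Ties will cost only a factor $\log n$ in the differences.

Write $k=k_n$ and $p=k/n$. Fix a Borel set $A$ with $\beta=\beta(A)<\infty$. For a query $x$, let $\zeta_i=1$ if either $D(x,X_i)<r(x)$, or $D(x,X_i)=r(x)$ and $\xi_i\le\theta(x)$. Otherwise let $\zeta_i=0$. Averaging over the tags gives $\mathbf E_\xi\zeta_i=w(x,X_i)$.

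The indices with $\zeta_i=1$ form an initial segment of the sorted sample. This segment differs from the set of $k$ nearest neighbors in exactly $|\sum_i\zeta_i-k|$ indices. Hence
$$|\eta_n(x)-\eta(x)|\le\Delta(x):=\Big|\frac1k\sum_i\zeta_i(Y_i-\eta(x))\Big|+\Big|\frac1k\sum_i\zeta_i-1\Big| .$$
Put $F_n=\int_A\mathbf E_\xi\Delta\,d\mu$. The excess risk of a plug-in classifier is at most twice its $L^1$ error, so
$$0\le R_{n,k}-R^*\le 2F_n+2\mu(\mathcal X\setminus A).\tag{6}$$

**Bounding the mean of $F_n$:** Each normalized sum in $\Delta(x)$ has variance at most $np/k^2=1/k$. Thus
$$\mathbf EF_n\le\frac2{\sqrt k}+\int_A\frac1p\int w(x,y)\,|\eta(y)-\eta(x)|\,d\mu(y)\,d\mu(x).\tag{7}$$
Given $\gamma>0$, choose a continuous $\tilde\eta:\mathcal X\to[0,1]$ such that the measure $d\nu=|\eta-\tilde\eta|\,d\mu$ has mass at most $\gamma$. Since $T\nu\le1$, Lemma 3.2 with $\alpha=\sqrt\gamma$ gives $\int_AT\nu\,d\mu\le(1+2\beta)\sqrt\gamma$. Replacing $\eta$ by $\tilde\eta$ therefore changes the double integral in (7) by at most $(1+2\beta)\sqrt\gamma+\gamma$.

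By (5), $r(x)\to0$ for almost every $x$ as $p\to0$. By (1), the support of $w(x,\cdot)$ then shrinks to $x$. So the double integral with $\tilde\eta$ tends to $0$ by bounded convergence. Since $\gamma$ was arbitrary, $\mathbf EF_n\to0$.

**Bounding the deviations of $F_n$:** For every $y$ we have $T\delta_y\le1/p\le n$. Integrating Lemma 3.2 over $\alpha\in[1,n]$ gives
$$\frac1k\int_Aw(x,y)\,d\mu(x)=\frac1n\int_AT\delta_y\,d\mu\le\frac{1+2\beta\log n}{n}.$$
Replacing the $i$-th sample pair changes $\Delta(x)$ by at most $2(\zeta_i+\zeta_i')/k$, where $\zeta_i'$ is the new indicator. It therefore changes $F_n$ by at most $c_n=4(1+2\beta\log n)/n$. McDiarmid's inequality [16] yields
$$\mathbf P(F_n>\mathbf EF_n+t)\le\exp\Big(-\frac{2t^2}{nc_n^2}\Big)=\exp\Big(-\frac{nt^2}{8(1+2\beta\log n)^2}\Big).$$
This is summable in $n$, so $F_n\to0$ almost surely. Finite unions of the given sets make $\mu(\mathcal X\setminus A)$ arbitrarily small, and (6) completes the proof. ∎

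The next lemma produces wild sets.

**Lemma 3.3.** *Declare some subsets of $\mathcal X$ to be small. If countably many small sets cannot cover $\mathcal X$, there is a nonempty set $W$ such that $V\cap W$ is not small for any open $V$ meeting $W$.*

*Proof.* Let $G$ be the union of all open sets that can be covered by countably many small sets. By the Lindelöf property, $G$ has such a cover. So $W=\mathcal X\setminus G$ is nonempty. If $V$ is open and $V\cap W$ is small, then $V\subseteq G\cup(V\cap W)$ also has such a cover. Hence $V\subseteq G$, and $V$ does not meet $W$. ∎

**Proof of Theorem 3.1.** For continuous $D$, condition (5) holds on the support of $\mu$. By Remark 1 and Proposition 1, tameness implies strong universal consistency. By Lemma 3.3, a dissimilarity that is not tame has a wild set. It remains to derive the lower bound in (ii) from a wild set $W$, since that bound excludes consistency and hence tameness.

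We use a Cantor construction in the tradition of [13, 7, 10]. To defeat all $k$ at once, we run many constructions whose scales are interleaved.

**The tree:** Fix an integer $m\ge8$, and put $\rho=1/2-1/m$ and $K_\ell=m2^\ell$. We use an infinite rooted tree in which every node has finitely many children, and at least two. The children of the root are divided into $m$ groups, and each descendant inherits its group. Group $g$ has $n_{g,\ell}$ nodes at depth $\ell\ge1$, all with the same number of children. Define
$$M_{g,\ell}=\frac{\rho}{m\,n_{g,\ell}},\qquad I_{g,\ell}=\big[M_{g,\ell}/K_\ell^2,\ K_\ell M_{g,\ell}\big].$$
Choose the numbers $n_{g,\ell}$ in lexicographic order of $(\ell,g)$. Take them so large that each interval $I_{g,\ell}$ lies strictly to the left of all earlier ones and the intervals tend to $0$.

**The cells:** Fix a complete metric on $\mathcal X$. We attach to each node $v$ an open cell $V_v$ that meets $W$, starting with $\mathcal X$ at the root.

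Given $V_v$, choose a star in $V_v\cap W$ with one leaf for each child of $v$, and call its hub $h_v$. For each child $u$, let $V_u$ be a neighborhood of its leaf with $\overline{V_u}\subseteq V_v$ and diameter at most $2^{-\operatorname{depth}(u)}$. By continuity we can arrange that, for distinct children $u,u'$,
$$D(x,x')<D(x,h_v)<D(x,x'')\qquad(x,x'\in V_u,\ x''\in V_{u'}).\tag{8}$$
In particular, sibling cells are disjoint.

Each infinite branch $v_0,v_1,\dots$ determines one point $x\in\bigcap_\ell V_{v_\ell}$, which we call a *branch point*. Applying (8) at two consecutive depths shows that $D(x,h_{v_\ell})$ decreases in $\ell$. Consequently,
$$D(x,h_{v_\ell})<D(x,x'')\quad\text{for every branch point }x''\notin V_{v_{\ell+1}}.\tag{9}$$

**The distribution:** Class $0$ has total mass $\rho$ and lives on the branch points. It gives mass $M_{g,\ell}$ to each cell of group $g$ and depth $\ell$.

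Class $1$ lives on the hubs. Each node of group $g$ and depth $\ell\ge1$ puts mass $M_{g,\ell}/K_\ell$ on its hub. These masses sum to $\rho/m$. The hub of the root receives the remaining mass, $1-\rho-\rho/m>1/2$.

Class $0$ has no atoms and class $1$ is carried by a countable set. Hence $R^*=0$.

**The error:** Fix a branch point $x$ of group $g$. Let $Q_\ell$ count the sample points of class $0$ in $V_{v_\ell}$, and let $H_\ell$ count those of class $1$ at $h_{v_\ell}$. Let $\mathcal G_x$ be the event that all of the following hold:

- $Q_\ell<nK_\ell M_{g,\ell}/2$ for every $\ell\ge1$;
- $H_\ell\ge nM_{g,\ell}/K_\ell^2$ for every $\ell\ge1$ with $nM_{g,\ell}/K_\ell^2\ge1$;
- $H_0>n/2$.

By Markov's inequality, the first condition fails at depth $\ell$ with probability at most $2/K_\ell$. In the second, $H_\ell$ is binomial with mean at least $K_\ell$, and the threshold is at most half the mean. By Chebyshev's inequality, it fails with probability at most $4/K_\ell$. The third holds with probability tending to $1$. Thus $\mathbf P(\mathcal G_x)\ge1-6/m-o(1)$, uniformly in $x$.

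Assume $\mathcal G_x$, and take any $k\in\{1,\dots,n\}$ with $k/n\notin\bigcup_\ell I_{g,\ell}$. There is an $\ell\ge0$ such that $k/n>K_{\ell+1}M_{g,\ell+1}$ and, if $\ell\ge1$, also $k/n<M_{g,\ell}/K_\ell^2$. It follows that
$$Q_{\ell+1}<k/2<H_\ell .$$
If all class-$0$ neighbors of $x$ lie in $V_{v_{\ell+1}}$, there are fewer than $k/2$ of them. Otherwise (9) forces all $H_\ell$ points at the hub to be among the $k$ neighbors. In both cases $x$ is misclassified.

For each $k$, at most one group $g$ has $k/n\in\bigcup_\ell I_{g,\ell}$, and its branch points have mass $\rho/m$. Therefore
$$\min_kR_{n,k}\ge\mathbf P(Y=0,\ \mathcal G_X\mid\text{sample})-\rho/m .$$
The right side has expectation at least $\rho(1-7/m)-o(1)$. Taking $m$ large proves the lower bound. ∎

We now turn to Bregman divergences, starting with a local bound on stars. The leaves lie on a manifold along which the Hessian is nondegenerate, but the hub is free to leave it.

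**Proposition 2.** *Let $\phi$ be a $C^3$ generator, let $M\subseteq\Omega$ be a $C^1$ submanifold, and let $z\in M$. Suppose that $H=\nabla^2\phi(z)$ is positive definite on the tangent space $T_zM$. Then some neighborhood $A$ of $z$ in $M$ has finite star number for $D^L$. The same holds for $D^R$ if there are $c,m>0$ with*
$$B(y,x)\ge c\|y-x\|^m\quad\text{for all }x,y\in\Omega\text{ near }z.\tag{10}$$

*Proof.* We may assume $\dim M\ge1$. Take $A$ small, with diameter at most $1$. Its unit secant directions $u$ are close to $T_zM$, so $u^\top Hu\ge\lambda$ for a fixed $\lambda>0$. The constants $C$ and $C_1$ below depend only on $\lambda$ and on the derivatives of $\phi$ in a fixed ball around $z$.

Consider a star with hub $y$ and at least two leaves in $A$. Let $\rho$ be the smallest Euclidean distance between two leaves, and let $x_0$ belong to a pair that attains it. By (2),
$$D(x_0,y)\le C\rho^2.\tag{11}$$
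Put $s=\|y-x_0\|>0$. By (4), (11) and compactness, shrinking $A$ makes $s$ uniformly as small as we wish.

Write the other leaves as $x_i=x_0+r_iu_i$, with $r_i>0$ and $\|u_i\|=1$. For every $v\in\Omega$, identity (3) gives
$$D(x_i,v)-D(x_i,x_0)=D(x_0,v)-\begin{cases}\langle\nabla\phi(v)-\nabla\phi(x_0),\,x_i-x_0\rangle&\text{for }D^L,\\ \langle\nabla\phi(x_i)-\nabla\phi(x_0),\,v-x_0\rangle&\text{for }D^R.\end{cases}\tag{12}$$

Partition the unit sphere into finitely many pieces of small diameter. Suppose that $i\ne j$, that $u_i$ and $u_j$ lie in one piece, and that $r_j\le r_i$. For $v=x_j$, Taylor's formula shows that the right side of (12) equals $(r_j^2/2-r_ir_j)\,u_i^\top Hu_i$ up to an error. This error is at most $\lambda r_ir_j/4$ once $A$ and the pieces are small enough. Hence
$$D(x_i,x_j)-D(x_i,x_0)\le-\lambda r_ir_j/4.\tag{13}$$

Next take $v=y$. The function $f=D(\cdot,y)$ is nonnegative and has bounded second derivatives near $z$. A step of length $\rho$ from $x_0$ against its gradient gives
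$$0\le f(x_0)-\rho\|\nabla f(x_0)\|+C\rho^2 .$$
With (11), this yields $\|\nabla f(x_0)\|\le C\rho$. The gradient equals $\nabla\phi(x_0)-\nabla\phi(y)$ for $D^L$, and $\nabla^2\phi(x_0)(x_0-y)$ for $D^R$. Substitute it in (12), expanding $\nabla\phi(x_i)$ to first order in the case of $D^R$. We obtain
$$D(x_i,y)-D(x_i,x_0)\ge-C\rho r_i-Csr_i^2,\tag{14}$$
where the last term is absent for $D^L$. Combining (2), (13) and (14) gives
$$r_j\le C_1\rho+C_1sr_i,\tag{15}$$
again without the last term for $D^L$.

The leaves are $\rho$-separated, so at most $(4C_1+1)^d$ of them lie within distance $2C_1\rho$ of $x_0$. Call the others *far*. For $D^L$, inequality (15) allows at most one far leaf per piece, which proves the claim.

For $D^R$, two far leaves in one piece with $r_j\le r_i$ satisfy $r_j\le2C_1sr_i$. A piece with $t\ge1$ far leaves therefore forces $\rho\le(2C_1s)^{t-1}$. By (10) and (11),
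$$cs^m\le C(2C_1s)^{2t-2}.$$
We may assume $2C_1s\le1/2$. Then either $2t-2<m$, or $c\le C(2C_1)^m2^{-(2t-2-m)}$. In both cases $t$ is bounded independently of the star. ∎

**Theorem 3.4.** *If the generator $\phi$ is real-analytic, then $D^L$ and $D^R$ are tame. Both $k$-NN rules are therefore strongly universally consistent.*

*Proof.* Łojasiewicz's inequality [17] states that a real-analytic function $f$ with nonempty zero set $Z$ satisfies $|f|\ge c\operatorname{dist}(\cdot,Z)^m$ on each compact subset of its domain, for some $c,m>0$. The zero set of $B$ is the diagonal, so (10) holds near every point.

By Proposition 2 and the Lindelöf property, it suffices to cover $\Omega$ by countably many submanifolds on whose tangent spaces $\nabla^2\phi$ is positive definite. We show by induction on $e$ that every $e$-dimensional analytic submanifold of $\Omega$ has such a cover. The case $e=0$ is trivial.

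For $e\ge1$, it is enough to treat the image of one analytic chart $\gamma$ defined on a ball in $\mathbb R^e$. Let $J$ be its Jacobian matrix and put
$$g=\det\big(J^\top\,\nabla^2\phi(\gamma)\,J\big).$$
Suppose that $g\equiv0$. Since the Hessian is positive semidefinite, the Jacobian $\nabla^2\phi(\gamma)J$ of $\nabla\phi\circ\gamma$ has rank less than $e$ everywhere. The constant rank theorem, applied near a point of maximal rank, shows that $\nabla\phi\circ\gamma$ is not injective. This contradicts strict convexity.

Thus $g\not\equiv0$, and the image of $\{g\ne0\}$ is a submanifold of the required kind. Every zero of $g$ has finite order. It therefore lies in one of the countably many analytic hypersurfaces
$$\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\},$$
where $\alpha$ ranges over multi-indices. The induction hypothesis covers their images. ∎

Finally, we consider separable generators $\phi(x)=\sum_{l=1}^d\psi(x_l)$ on $I^d$, where $I$ is an open interval. Let $b$ be the Bregman divergence of $\psi$. A *ladder of length $N$* is a strictly monotone sequence $t_0,\dots,t_N$ in $I$ with
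$$b(t_{i+1},t_i)>b(t_0,t_N)\qquad(0\le i<N).$$
In words, each single step in one direction costs more than the whole trip in the other direction.

**Theorem 3.5.** *Let $\psi$ be a $C^2$ generator on $I$, let $d\ge2$, and let $D$ be $D^L$ or $D^R$. Then $k$-NN is strongly universally consistent if and only if there is no nonempty set $E\subseteq I$ with the following property:*
$$\text{for every open }V\text{ meeting }E,\text{ the set }V\cap E\text{ contains arbitrarily long ladders.}\tag{16}$$
*If such a set exists, Theorem 3.1(ii) holds. In particular, the answer depends neither on $d\ge2$ nor on the order of the arguments.*

*Proof.* Write $D(x,y)=\sum_l\kappa(x_l,y_l)$. After reversing the sequence in the case of $D^L$, the ladder condition reads $\kappa(t_i,t_{i+1})>\kappa(t_N,t_0)$. By (4), an initial segment of a ladder is again a ladder.

**From stars to ladders:** Suppose that no set satisfies (16). By Lemma 3.3, $I$ is a countable union of sets in each of which ladders have bounded length. Products of these sets cover $I^d$. To prove tameness, it therefore suffices to show that every sufficiently large star contains a ladder of length $N$ in one of its coordinates.

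Let $y$ be the hub and put $L=Nd^2$. By the pigeonhole principle and the Erdős–Szekeres theorem on monotone subsequences, a large star has leaves $x^{-L},\dots,x^{L}$ with two properties. In each coordinate $l$, they lie weakly on one side of $y_l$. Also, $|x^i_l-y_l|$ is weakly monotone in $i$.

Partition the coordinates into a set $P$, where this distance is nondecreasing, and a set $Q$, where it is nonincreasing. Let $D_P$ and $D_Q$ be the corresponding partial sums of $D$. Reversing the indices and exchanging $P$ and $Q$ if necessary, we may assume
$$D_Q(x^0,y)\ge D_P(x^0,y)=:G .$$
For $-L\le i<0$, inequalities (2) and (4) give
$$D_P(x^i,x^{i+1})>D_Q(x^i,y)-D_Q(x^i,x^{i+1})\ge D_Q(x^{i+1},y)\ge D_Q(x^0,y)\ge G .$$
Hence some $l\in P$ satisfies $\kappa(x^i_l,x^{i+1}_l)>G/d$ for at least $Nd$ of these steps.

Divide the steps from $-L$ to $0$ into $N$ consecutive blocks, each containing at least $d$ such steps. Let $t_0,\dots,t_N$ be the $l$-th coordinates at the block endpoints. By (4),
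$$\kappa(t_i,t_{i+1})>G\ge\kappa(t_N,y_l)\ge\kappa(t_N,t_0).$$
This is a ladder of length $N$.

**From ladders to stars:** Let $E$ satisfy (16). Since $\psi''$ is continuous and not identically zero, there is an open interval $J\subseteq I$ on which
$$c_1(u-v)^2\le\kappa(u,v)\le c_2(u-v)^2$$
with $c_1,c_2>0$. We show that $E\times J^{d-1}$ is wild.

Fix a point $z$ of this set and an integer $N\ge1$. Choose $R\ge2$ with $c_1(R-1)^2>1+c_2$, and an integer $K>1+c_2R^{2N}$. Take a ladder of length $KN$ in $E$ close to $z_1$, and keep every $K$-th point. By (4), the resulting sequence $t_0,\dots,t_N$ satisfies
$$\kappa(t_i,t_j)>K\tau\ \ (i<j),\qquad\kappa(t_i,t_0)\le\tau,\qquad\text{where }\tau=\kappa(t_N,t_0)>0.\tag{17}$$
Define
$$x^i=(t_i,\ z_2+\sqrt\tau R^{N-i},\ z_3,\dots,z_d),\qquad y=(t_0,z_2,\dots,z_d).$$
As the ladder approaches $z_1$, we have $\tau\to0$, so all these points approach $z$.

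We have $D(x^i,y)\le\tau(1+c_2R^{2(N-i)})$. If $j>i$, the first coordinate gives $D(x^i,x^j)>K\tau>D(x^i,y)$. If $j<i$, the second coordinate gives
$$D(x^i,x^j)\ge c_1\tau(R-1)^2R^{2(N-i)}>D(x^i,y).$$
Thus every neighborhood of $z$ contains arbitrarily large stars with leaves in $E\times J^{d-1}$, and Theorem 3.1 applies. ∎

**Remark 3.** Stone's geometric lemma bounds the number of points that can share a nearest neighbor. It fails on $(0,\infty)^2$ for the Itakura–Saito and KL divergences, because both have ladders of every length.

- For $\psi(t)=-\log t$, take $t_i=R^i$ with $R$ large. Each step costs $R-1-\log R$, while $b(t_0,t_N)\le N\log R$.
- For $\psi(t)=t\log t$, take $t_N=1$. Going downward, choose each $t_i$ so small that $b(t_{i+1},t_i)>1$. Here $b(t_0,1)<1$.

If $(t_i)$ satisfies (17) with $K=2$, the points $(t_i,t_{N-i})$ form a star with hub $(t_0,t_0)$. Both divergences are nevertheless tame by Theorem 3.4.

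## 4. Examples

Histograms often have zero entries, where the KL divergence can be infinite and is discontinuous. Proposition 1 covers this case too.

**Proposition 3.** *On the closed probability simplex, $k$-NN with the KL divergence is strongly universally consistent, for either order of the arguments.*

*Proof.* The simplex is a finite union of relatively open faces. On each face, KL is the Bregman divergence of an analytic generator. Almost every $x$ lies in the support of the restriction of $\mu$ to its own face, which gives (5). Pinsker's inequality gives (1).

Consider a star with at least two leaves, all in one open face. We show that its hub $y$ can be moved into that face.

If $D(x,y)=\mathrm{KL}(x\|y)$, finiteness of $D(x_i,y)$ makes $y$ positive on the common support of the leaves. Conditioning $y$ on that support does not increase any $D(x_i,y)$.

If $D(x,y)=\mathrm{KL}(y\|x)$, finiteness puts $y$ in the closure of the face. There $D(x_i,\cdot)$ is continuous, so a small move into the open face preserves (2).

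By Theorem 3.4 and Remark 1, each face is therefore a countable union of Borel sets with finite star number. Proposition 1 applies. ∎

The next two examples show that analyticity cannot be weakened to smoothness.

**Proposition 4.** *Let $\Omega\subset\mathbb R^2$ be the open disc of radius $1/2$ around $(1,0)$. Let $\chi(s)=e^{-1/s^2}$ with $\chi(0)=0$, and put*
$$\phi(x)=\|x\|+\chi(\|x\|-1).$$
*Then $\phi$ is a $C^\infty$ generator, $D^L$ is tame, and $D^R$ has a wild set.*

*Proof.* For $0<|s|\le1/2$ we have $\chi''(s)>0$ and $|\chi'(s)|\le16e^{-4}<1$. So $\phi$ is a strictly increasing, strictly convex function of the Euclidean norm, and hence is strictly convex. Its Hessian is positive definite off the unit circle. On the circle it is positive in the tangent direction. Proposition 2 shows that $D^L$ is tame.

For $x$ on the circle, $B(y,x)=\phi(y)-\langle x,y\rangle$. Fix $N$ and a point $z\in\Omega$ on the circle. For small $s>0$, take $y=(1-s)z$. For $i=1,\dots,N$, obtain $x_i$ by rotating $z$ through the angle $\theta_i=(s/4)^i$. Then
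$$D^R(x_i,y)=(1-s)(1-\cos\theta_i)+e^{-1/s^2}.$$
For $j\ne i$ we have $|\theta_i-\theta_j|\ge(1-s/4)\theta_i$. Using $1-\cos\theta=2\sin^2(\theta/2)$ and concavity of the sine, we get
$$D^R(x_i,x_j)=1-\cos(\theta_i-\theta_j)\ge(1-s/2)(1-\cos\theta_i).$$
These points form a star as soon as $e^{-1/s^2}<(s/2)(1-\cos\theta_N)$, which holds for all small $s$. So the arc of the circle inside $\Omega$ is wild. ∎

**Proposition 5.** *There is a $C^\infty$ generator $\psi$ on $(0,1)$ such that Theorem 3.1(ii) holds for $\sum_{l\le d}\psi(x_l)$, for every $d\ge2$ and both orders of the arguments.*

*Proof.* We construct finite sets $P_0\subseteq P_1\subseteq\cdots$ in $(0,1)$ and smooth functions $g_m\ge0$ on $[0,1]$. The zero set of $g_m$ will be a neighborhood of $P_m$ of length at most $2^{-m}$. Start with $P_0=\{1/2\}$ and any such $g_0$. Since $b(u,v)=\int_v^u(u-t)\psi''(t)\,dt$, a ladder survives small $L^1$ perturbations of $\psi''$.

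At stage $m\ge1$, choose disjoint open intervals of length at most $1/m$ around the points of $P_{m-1}$, on which $g_0,\dots,g_{m-1}$ vanish. By Remark 3 and affine changes of variable, there is a smooth positive function $g$ whose second antiderivative has a ladder of length $m$ inside each interval. Add the points of these ladders to $P_{m-1}$ to form $P_m$.

Let $g_m$ be $g$ times a smooth cutoff with values in $[0,1]$. The cutoff vanishes exactly on the closed $\epsilon$-neighborhood of $P_m$ and equals $1$ outside its $2\epsilon$-neighborhood. For small $\epsilon$, the new ladders survive and the zero set is short enough. The earlier functions vanish on the chosen intervals. So these are also ladders for the second derivative $\sum_{i\le m}a_ig_i$, for any positive coefficients $a_i$.

Choose $a_m$ decreasing so fast that $\psi''=\sum_ma_mg_m$ converges in $C^\infty[0,1]$ and each tail of the series preserves the finitely many ladders built before it. Then $\psi''>0$ almost everywhere, so $\psi$ is strictly convex. The set $E=\bigcup_mP_m$ satisfies (16), and Theorem 3.5 applies. ∎

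**Remark 4.** Theorem 3.1 also decides the fractional distances $D(x,y)=\sum_l|x_l-y_l|^q$ with $0<q<1$, which were advocated in [18]. They rank neighbors in the same way as the $\ell_q$ quasinorms; see [12] for the difficulty that quasinorms pose for Stone's proof. For $d\ge2$ they fall under case (ii).

To see this, put $b_i=R^{-i}$, where $(R-1)^q\ge2$. Since $a^q-(a-c)^q\to0$ as $a\to\infty$ for fixed $c$, we can choose $0<a_1<a_2<\cdots$ so that, for $j<i$,
$$a_i^q-(a_i-a_j)^q<b_i^q\qquad\text{and}\qquad(a_i-a_j)^q>a_j^q+1 .$$
Let $x_i=(a_i,b_i,0,\dots,0)$. The first inequality gives $D(x_i,x_j)>D(x_i,0)$, and the second gives $D(x_j,x_i)>D(x_j,0)$. So there are stars of every size. By translation and dilation, $\mathbb R^d$ is wild.

## 5. Conclusion

Tameness characterizes universal consistency of $k$-NN for continuous dissimilarities, with no need for symmetry or the triangle inequality. When it holds, convergence is almost sure under random tie-breaking. When it fails, no choice of $k$ from the sample repairs the rule. Stone's theorem extends to all Bregman divergences on the line and to all analytic generators in any dimension, but not to all smooth generators in the plane. Rates of convergence, and rules in which $k$ depends on the query, are left for future work.
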